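\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\Pp}{\mathcal P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\rge}{\operatorname{rge}}

\title{Almost Everywhere Calmness and Differentiability\\ of Parametric Sweeping Processes under Robinson Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} We study how the trajectories of a sweeping process depend on parameters of its moving set. The set is given by a constraint system $g(t,p,x)\in C$ with an arbitrary closed convex set $C$. The classical estimate is H\"olderian with exponent $1/2$, and this exponent cannot be improved. Assuming only {\em Robinson stability} and Lipschitz continuity of the data and of $\nabla g$, we prove that the state at any given time is nevertheless {\em calm and differentiable at almost every parameter} and belongs to the Sobolev class $W^{1,2}$. The whole trajectory is almost everywhere Fr\'echet differentiable in $L^r$ for every $r<\infty$. The same holds for normal reflection of continuous paths in convex domains. Derivatives of the catching-up scheme are computed via the graphical derivative of the normal cone mapping, and they converge weakly to the true ones. Examples with two linear constraints show that the Sobolev exponent, the smoothness assumption, and the mode of convergence are optimal, and that for $r=\infty$ calmness may fail at every parameter.}

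\section{Introduction and Overview}

The object of this paper is the {\em sweeping process}, or evolution variational system,
\begin{equation}\label{sp}
0\in\dot x(t)+f\big(t,p,x(t)\big)+N_{\Gamma(t,p)}\big(x(t)\big)\ \mbox{ a.e. on }[0,T],\qquad x(0)=x_0(p),
\end{equation}
whose moving set is described by the {\em parametric constraint system}
\begin{equation}\label{pcs}
\Gamma(t,p):=\big\{x\in X\;\big|\;g(t,p,x)\in C\big\}.
\end{equation}
Here $x\in X:=\R^n$ is the state, $p\in P:=\R^m$ is a parameter, and $C\subset\R^l$ is closed and convex. The sets $\Gamma(t,p)$ may be nonconvex, nonpolyhedral, and degenerate. The parameter may collect design variables or the coefficients of a control acting on the moving set. Denoting the solution by $x(t,p)$, we ask whether it is calm and differentiable in $p$ and how its derivative can be computed.

For the stationary system $0\in f(p,x)+N_{\Gamma(p)}(x)$, Gfrerer and Mordukhovich \cite{GM} developed a sensitivity theory based on {\em Robinson stability} (RS), an error bound for \eqref{pcs} that is uniform in the parameter \cite{GM17}. For $C^2$-cone reducible sets $C$ they computed the graphical derivative of $(p,x)\mapsto N_{\Gamma(p)}(x)$, provided that either the reduced cone is polyhedral or the {\em characteristic subspace}
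\begin{equation}\label{char}
\Pp:=\big\{q\in P\;\big|\;\nabla_pg\,q\in\rge\nabla_xg+\lin T_C(g)\big\}
\end{equation}
is all of $P$. They obtained isolated calmness from second-order conditions in these two cases and under strict complementarity. Their Example~6.4 shows that otherwise the solution may move like $\|p\|^{2/3}$.

For \eqref{sp} such hypotheses would be needed, with uniform constants, along a trajectory that is not known in advance and may change its active constraints infinitely often. The general result available is the estimate $\|x(t,p)-x(t,q)\|\le c\|p-q\|^{1/2}$, which goes back to Moreau \cite{Mo}. Stronger conclusions have required special geometry. Lipschitzian dependence is known for translates of a polyhedron \cite{DI} and for smooth convex sets \cite{BKS}. Directional differentiability is known for scalar processes \cite{BK}, and for a class of polyhedral Skorokhod problems at paths with the boundary jitter property \cite{LR}. Brokate and Christof \cite{BC} showed that for translates of a polyhedron it holds at all inputs exactly when the polyhedron is non-obtuse. Necessary conditions for controlled moving sets are likewise commonly derived under surjectivity or linear independence assumptions; see \cite{HM} and the recent paper \cite{CMNP}.

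Our goal is to show that {\em no geometric restriction is needed outside a null set of parameters}. Under RS alone, Theorem~\ref{main} establishes the following.
\begin{itemize}
\item For every $t$ the mapping $x(t,\cdot)$ belongs to $W^{1,2}$ and is differentiable almost everywhere. Its calmness constant exceeds $s$ only on a set of measure $O(s^{-2})$.
\item For almost every $p$ the calmness constant is exponentially integrable in time, and $p\mapsto x(\cdot,p)$ is Fr\'echet differentiable in $L^r$ for all $r<\infty$.
\item In the uniform norm, calmness holds almost everywhere up to a logarithmic factor.
\end{itemize}
To our knowledge, this is the first differentiability theorem for sweeping processes with respect to general degenerate moving constraints. It implies that the hypothesis $\Pp=P$ of \cite{GM} is automatically satisfied at $x(t,p)$ for every $t$ and almost every $p$. Rademacher's theorem does not apply here, because $x(t,\cdot)$ need not be Lipschitzian. In fact, we construct a process with two linear constraints and $C^2$ data whose trajectory mapping is calm in the uniform norm at {\em no} parameter.

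The proof starts from a device used in \cite{GM}: a normal $x^*$ to $\Gamma(t,p)$ is completed to a normal $(p^*,x^*)$ to the graph of $\Gamma(t,\cdot)$. Suppose for a moment that this graph is convex and $f=0$. Monotonicity of its normal cone mapping gives
\[
\frac12\frac d{dt}\|x(t,p)-x(t,q)\|^2\le\big\la p^*(t,p)-p^*(t,q),\,p-q\big\ra.
\]
Bounding the right-hand side by $c\|p-q\|$ yields Moreau's estimate; see \cite{LPR} for a related square-root estimate in the stationary case. We use the inequality in two other ways. It shows that the time integral of $p^*$ is a {\em monotone mapping of the parameter}, which gives the results at a fixed time. Moreover, the accumulated gap in the inequality is {\em nondecreasing in time}. As a result, one monotone mapping bounds the mean oscillation of $\nabla_px(t,\cdot)$ along lines for all $t$ at once, and the method of John and Nirenberg \cite{JN} gives the results for whole trajectories.

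Section~2 lists the assumptions and preliminary facts. Section~3 derives the two-sided inequality just described, and Section~4 studies the mappings that satisfy it. The main theorems are proved in Section~5. Section~6 computes sensitivities via graphical derivatives, Section~7 presents the examples, and Section~8 mentions open questions.

Our notation follows \cite{RW}. All spaces are Euclidean, $\B_\rho(z)$ is a closed ball, and $\mes$ is the Lebesgue measure. We write $T_C$ and $N_C$ for the tangent and the limiting normal cone, and $\lin T_C:=T_C\cap(-T_C)$. The symbol $\nabla$ without a subscript refers to $z:=(p,x)$. Constants denoted by $c$ do not depend on $t$, $p$, or the time step, and those denoted by $c_m$ depend only on $m$. Statements of \cite{GM} are numbered as in its arXiv version.

\section{Standing Assumptions and Basic Estimates}

Fix a parameter $\bar p$ and an absolutely continuous solution $\bar x(\cdot)$ of \eqref{sp} for $p=\bar p$.

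\medskip\noindent{\bf Standing Assumptions:}
{\bf(i)} The mappings $f$, $g$, and $x_0$ are locally Lipschitzian, and $x_0(p)\in\Gamma(0,p)$ for $p$ near $\bar p$.\\
{\bf(ii)} The derivative $\nabla g(t,\cdot)$ exists and is locally Lipschitzian, uniformly in $t$.\\
{\bf(iii)} RS holds along $\bar x(\cdot)$. That is, each point $(t,\bar p,\bar x(t))$ has a neighborhood in $[0,T]\times P\times X$ on which, for some $\kappa>0$,
\begin{equation}\label{rs}
\dist\big(x;\Gamma(t,p)\big)\le\kappa\dist\big(g(t,p,x);C\big).
\end{equation}

Assumption (iii) follows from Robinson's constraint qualification and is strictly weaker; see \cite{GM17}. By compactness, \eqref{rs} holds with a single $\kappa$ on a tube
\[
\T:=\big\{(t,p,x)\;\big|\;t\in[0,T],\ \|p-\bar p\|<\rho_0,\ \|x-\bar x(t)\|<\rho_0\big\}.
\]
Let $Z$ be a closed ball containing all the pairs $(p,x)$ that occur in $\T$. Let $L$ bound $\|f\|$ and the Lipschitz constants from (i) and (ii) on $[0,T]\times Z$, and put $M:=(1+\kappa)L$.

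Denote $G_t:=\{z\mid g(t,z)\in C\}$. We call $p^*$ a {\em lift} of $x^*\in N_{\Gamma(t,p)}(x)$ if $(p^*,x^*)\in N_{G_t}(p,x)$.

\begin{lemma}[\bf normals and their lifts]\label{lift}
Let $(t,p,x)\in\T$, $x\in\Gamma(t,p)$, $z:=(p,x)$, and $x^*\in N_{\Gamma(t,p)}(x)$. Then
\begin{equation}\label{prox}
\la x^*,y-x\ra\le\kappa\|x^*\|\Big(\dist\big(g(t,p,y);C\big)+L\|y-x\|^2\Big)\ \mbox{ whenever }(p,y)\in Z.
\end{equation}
Furthermore, $x^*$ has a lift, and every lift satisfies $\|p^*\|\le\kappa L\|x^*\|$ and
\begin{equation}\label{proxG}
\big\la(p^*,x^*),z'-z\big\ra\le\tfrac12\kappa L(1+\kappa L)\|x^*\|\,\|z'-z\|^2\ \mbox{ for all }z'\in G_t\cap Z.
\end{equation}
\end{lemma}

\begin{proof}
We use the following fact from \cite[Proposition~2.1]{GM}. If $F$ is $C^1$-smooth and $\dist(\cdot\,;F^{-1}(C))\le\kappa\dist(F(\cdot);C)$ near $w\in F^{-1}(C)$, then $N_{F^{-1}(C)}(w)=\nabla F(w)^*N_C(F(w))$, and each normal $w^*$ has a multiplier of norm at most $\kappa\|w^*\|$. In particular, all these normals are regular. By \eqref{rs} the fact applies both to $g(t,p,\cdot)$ and to $g(t,\cdot)$.

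Write $x^*=\nabla_xg(t,z)^*\lambda$ with $\lambda\in N_C(g(t,z))$ and $\|\lambda\|\le\kappa\|x^*\|$. Convexity of $C$ gives $\la\lambda,\zeta-g(t,z)\ra\le\|\lambda\|\dist(\zeta;C)$ for all $\zeta\in\R^l$. Taking $\zeta=g(t,p,y)$ and using Taylor's formula, we obtain \eqref{prox}. The vector $\nabla_pg(t,z)^*\lambda$ is a lift.

Now let $p^*$ be any lift. For a unit vector $q$ and small $s>0$, estimate \eqref{rs} provides $x_s\in\Gamma(t,p+sq)$ with $\|x_s-x\|\le\kappa Ls$. Since $s\la p^*,q\ra+\la x^*,x_s-x\ra\le o(s)$, we get $\|p^*\|\le\kappa L\|x^*\|$. Hence $(p^*,x^*)$ has a multiplier of norm at most $\kappa(1+\kappa L)\|x^*\|$, and Taylor's formula gives \eqref{proxG}.
\end{proof}

For $h=T/N$ and $t_k:=kh$, the {\em catching-up scheme} starts from $x_0(p)$ and generates
\begin{equation}\label{cu}
x_k:=\proj_{\Gamma(t_k,p)}\big(x_{k-1}-hf(t_{k-1},p,x_{k-1})\big),\qquad
x_k^*:=\frac{x_{k-1}-x_k}h-f(t_{k-1},p,x_{k-1}).
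\end{equation}
Thus $x_k^*\in N_{\Gamma(t_k,p)}(x_k)$. Let $x^h(\cdot,p)$ be the piecewise affine interpolant of the points $x_k=x_k(p)$. The next statement is a local version of well-known results \cite{BV,ET,Mo}.

\begin{proposition}[\bf well-posedness near the reference trajectory]\label{wp}
There are a closed cube $Q$ centered at $\bar p$ and a number $h_0>0$ such that, for $p\in Q$ and $h\le h_0$, the projections in \eqref{cu} exist and are unique, $(t_k,p,x_k)\in\T$, and $\|x_k^*\|\le M$. Problem \eqref{sp} has a unique solution $x(\cdot,p)$. It stays in $\T$, is continuous in $(t,p)$, and satisfies
\begin{equation}\label{err}
\|x^h(t,p)-x(t,p)\|\le c\sqrt h\ \mbox{ on }[0,T]\times Q.
\end{equation}
\end{proposition}

\begin{proof}
Let $\T'$ be the tube of radius $\rho_0/2$. If $(t_{k-1},p,x_{k-1})\in\T'$ and $h$ is small, then \eqref{rs} gives $\dist(x_{k-1};\Gamma(t_k,p))\le\kappa Lh$. So a nearest point $x_k$ exists, and any such point satisfies $\|x_k^*\|\le M$ and $(t_k,p,x_k)\in\T$. It is unique by \eqref{prox} once $2\kappa LMh_0<1$.

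For an exact solution in $\T$ put $x^*(t):=-\dot x(t)-f(t,p,x(t))$. Using \eqref{prox} with $y=x(t-s)$ and letting $s\downarrow0$ gives $\la x^*,-\dot x\ra\le\kappa L\|x^*\|$. Hence $\|x^*(t)\|\le M$ a.e.

Consider two arcs $y_1,y_2$ in $\T$ with parameters $p_i$ and steps $h_i\ge0$, where $h_i=0$ means an exact solution. Apply \eqref{prox} to the normal of each arc, taking the other arc as $y$, and add the results. Both arcs have speed at most $M+L$, so
\[
\frac d{dt}\|y_1-y_2\|^2\le c\big(\|y_1-y_2\|^2+h_1+h_2+\|p_1-p_2\|\big).
\]
By Gronwall's lemma,
\begin{equation}\label{hol}
\|y_1(t)-y_2(t)\|^2\le c\big(h_1+h_2+\|p_1-p_2\|\big).
\end{equation}
With $y_2=\bar x$, induction on $k$ shows that all the iterates stay in $\T'$ when $Q$ and $h_0$ are small. By \eqref{hol} the arcs $x^h(\cdot,p)$ converge uniformly to a feasible Lipschitzian arc $x(\cdot,p)$. Their piecewise constant normals converge weakly in $L^2$ to $-\dot x-f$. Inequality \eqref{prox}, with $\|x^*\|$ replaced by $M$, passes to the limit for a.e.\ $t$ and all $y$ in a countable dense set. Thus $x(\cdot,p)$ solves \eqref{sp}. Uniqueness, continuity, and \eqref{err} follow from \eqref{hol}.
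\end{proof}

The cube $Q$ is fixed from now on, and $a$ denotes its side length.

\section{Monotonicity with Respect to the Parameter}

For a mapping $\Theta\colon Q\to P$ put
\[
[\Theta](p,q):=\la\Theta(p)-\Theta(q),\,p-q\ra,
\]
so that $\Theta$ is monotone if and only if $[\Theta]\ge0$. Given $K>0$, we say that $u\colon Q\to X$ is {\em $K$-governed by} $\Theta$ if there is $\Theta_u\colon Q\to P$ such that $\|\Theta\|\le K$ and $\|\Theta_u\|\le K$ on $Q$ and
\begin{equation}\label{gov}
0\le[\Theta_u](p,q)-\|u(p)-u(q)\|^2\le[\Theta](p,q)\ \mbox{ for all }p,q\in Q.
\end{equation}
Both $\Theta$ and $\Theta_u$ are then monotone, and $\|u(p)-u(q)\|^2\le2K\|p-q\|$. It is essential in the next theorem that $\Theta$ does not depend on time.

\begin{theorem}[\bf one monotone mapping governs the whole evolution]\label{key}
There are $K,\gamma>0$ such that the following holds, after decreasing $h_0$ if necessary.

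{\bf(i)} For $h\le h_0$ put $\beta_k:=\big(\frac{1-\gamma h}{1+\gamma h}\big)^k$. Then $e^{-3\gamma T}\le\beta_k\le1$, and all the mappings $\sqrt{\beta_k}\,x_k(\cdot)$, $k=0,\dots,N$, are $K$-governed by the same mapping.

{\bf(ii)} All the mappings $e^{-\gamma t}x(t,\cdot)$, $t\in[0,T]$, are $K$-governed by the same mapping $\Theta$.
\end{theorem}

\begin{proof}
For each $p\in Q$ and $k\ge1$ choose any lift $p_k^*(p)$ of $x_k^*(p)$. Fix $p,q\in Q$, put $d:=p-q$, and let $\Delta$ denote the difference of the values at $p$ and at $q$. Adding two copies of \eqref{proxG} gives
\[
\la\Delta p_k^*,d\ra+\la\Delta x_k^*,\Delta x_k\ra\ge-c_1\big(\|d\|^2+\|\Delta x_k\|^2\big),\qquad c_1:=\kappa L(1+\kappa L)M.
\]
Together with \eqref{cu} this implies
\begin{align*}
\|\Delta x_k\|^2-\|\Delta x_{k-1}\|^2&\le2\la\Delta x_k-\Delta x_{k-1},\Delta x_k\ra\\
&\le-2h\la\Delta x_k^*,\Delta x_k\ra+2hL\big(\|d\|+\|\Delta x_{k-1}\|\big)\|\Delta x_k\|\\
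&\le2h\la\Delta p_k^*,d\ra+\gamma h\big(\|d\|^2+\|\Delta x_k\|^2+\|\Delta x_{k-1}\|^2\big),
\end{align*}
where $\gamma:=2c_1+2L$. Let $\gamma h_0\le1/2$, which ensures the stated bounds for $\beta_k$. Multiplying by $\beta_{k-1}/(1+\gamma h)$ and rearranging, we get
\begin{equation}\label{step}
\beta_k\|\Delta x_k\|^2-\beta_{k-1}\|\Delta x_{k-1}\|^2\le\frac{h\beta_{k-1}}{1+\gamma h}\la2\Delta p_k^*+\gamma d,\,d\ra.
\end{equation}
Define
\[
\Theta_k^h(p):=L^2(p-\bar p)+\sum_{j=1}^k\frac{h\beta_{j-1}}{1+\gamma h}\big(2p_j^*(p)+\gamma(p-\bar p)\big).
\]
By Lemma~\ref{lift} these mappings are bounded by $K:=L^2\rho_0+T(2\kappa LM+\gamma\rho_0)$. The numbers
\[
D_k:=[\Theta_k^h](p,q)-\beta_k\|\Delta x_k\|^2
\]
are nondecreasing in $k$ by \eqref{step}, and $D_0\ge0$ because $x_0$ is $L$-Lipschitzian. Therefore
\begin{equation}\label{Dk}
0\le D_k\le D_N\le[\Theta_N^h](p,q),
\end{equation}
which is assertion (i).

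For (ii), fix a free ultrafilter on the set of admissible $N$. Let $\Theta_t(p)$ be the limit along it of the bounded sequence $\Theta^h_{\lfloor t/h\rfloor}(p)$. We have $\beta_{\lfloor t/h\rfloor}\to e^{-2\gamma t}$ and $x_{\lfloor t/h\rfloor}(p)\to x(t,p)$. Hence \eqref{Dk} becomes \eqref{gov} with $u=e^{-\gamma t}x(t,\cdot)$, $\Theta_u=\Theta_t$, and $\Theta=\Theta_T$.
\end{proof}

\section{Regularity of Governed Mappings}

This section uses nothing about the sweeping process except \eqref{gov}. The first lemma is a quantitative form of the almost everywhere regularity of monotone mappings, in the spirit of \cite{AA,Mi}.

\begin{lemma}[\bf maximal function of a monotone mapping]\label{max}
Let $\Theta\colon Q\to P$ be monotone with $\|\Theta\|\le K$. Then there is a Borel function $\hat\ell_\Theta\colon Q\to[\sqrt{2K/a},\infty]$ such that $\mes\{\hat\ell_\Theta>s\}\le c_mKa^{m-1}s^{-2}$ for all $s>0$ and
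\begin{equation}\label{loc}
[\Theta](q,q')\le\hat\ell_\Theta(p)^2\rho^2\ \mbox{ whenever }p\in Q,\ \rho>0,\ q,q'\in Q\cap\B_\rho(p).
\end{equation}
\end{lemma}

\begin{proof}
By the Debrunner--Flor theorem \cite{DF} and Zorn's lemma, $\Theta$ extends to a monotone mapping from $P$ into $\B_K(0)$. The extension is continuous a.e.\ by Mignot's theorem \cite{Mi}, and so it is measurable. Its $i$th component is nondecreasing in the $i$th variable. Therefore the distribution $\nu:=\operatorname{div}\Theta$ is a nonnegative measure, whose mass on an open cube of side $b$ is at most $2mKb^{m-1}$. Integration by parts gives, for all $y\in P$ and $R>0$,
\begin{equation}\label{ibp}
\int_{\B_R(y)}[\Theta](y,w)\,dw=\int_{\B_R(y)}\la\Theta(w),w-y\ra\,dw=\frac12\int_{\B_R(y)}\big(R^2-\|w-y\|^2\big)\,d\nu(w).
\end{equation}

Take $q,q'$ as in \eqref{loc}. We may assume that $\rho\le a\sqrt m$. Put $q'':=2q'-q$. Let $A(y)\ge0$ and $\bar\Theta$ be the mean values of $[\Theta](y,\cdot)$ and of $\Theta$ over $\B_\rho(q'')$. Then $A(y)=A(q'')+\la\bar\Theta-\Theta(y),q''-y\ra$, and consequently
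\[
2[\Theta](q,q')=A(q)-2A(q')+A(q'')\le A(q)+A(q'').
\]
Since $\B_\rho(q'')\subset\B_{5\rho}(q)\subset\B_{6\rho}(p)$, identity \eqref{ibp} bounds the right-hand side by $c_m\rho^{2-m}\nu(\B_{6\rho}(p))$.

Let $\mathcal M$ be the Hardy--Littlewood maximal function of the restriction of $\nu$ to the open cube of side $14a\sqrt m$ concentric with $Q$. We have shown that $[\Theta](q,q')\le c_m\mathcal M(p)\rho^2$. Put $\hat\ell_\Theta^2:=\max\{c_m\mathcal M,2K/a\}$. The required bound follows from the weak-type maximal inequality when $s^2\ge2K/a$, and from $\mes Q=a^m$ otherwise.
\end{proof}

The two halves of \eqref{gov} control the energy and the variance of the derivative along segments.

\begin{lemma}[\bf estimates along segments]\label{seg}
Let $u$ satisfy \eqref{gov}, let $q,q'\in Q$, and put $U(\tau):=u(q+\tau(q'-q))$. Then $U$ is absolutely continuous on $[0,1]$, and
\begin{gather}
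\int_0^1\|U'\|^2\,d\tau\le[\Theta_u](q,q'),\qquad\int_0^1\big\|U'-\big(U(1)-U(0)\big)\big\|^2d\tau\le[\Theta](q,q'),\label{var}\\
\Big\|u(q)+u(q')-2u\Big(\frac{q+q'}2\Big)\Big\|^2\le[\Theta](q,q').\label{mid}
\end{gather}
\end{lemma}

\begin{proof}
Put $\phi(\tau):=\la\Theta_u(q+\tau(q'-q)),q'-q\ra$. For $\tau<\tau'$ the left inequality in \eqref{gov} reads
\[
\frac{\|U(\tau')-U(\tau)\|^2}{\tau'-\tau}\le\phi(\tau')-\phi(\tau).
\]
Summing over a partition shows that the derivative of each piecewise affine interpolant of $U$ has squared $L^2$-norm at most $\phi(1)-\phi(0)=[\Theta_u](q,q')$. The interpolants converge uniformly to $U$. This gives absolute continuity and the first estimate in \eqref{var}.

The second integral in \eqref{var} equals $\int_0^1\|U'\|^2d\tau-\|u(q')-u(q)\|^2$, which is at most $[\Theta](q,q')$ by the right inequality in \eqref{gov}. Finally, the vector in \eqref{mid} is $\int_0^1\operatorname{sign}(\tau-\frac12)\big(U'-(U(1)-U(0))\big)d\tau$, and the Cauchy--Schwarz inequality applies.
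\end{proof}

Define the {\em calmness constant} of $u$ at $p\in Q$ by
\[
\ell_u(p):=\sup_{q\in Q\setminus\{p\}}\frac{\|u(q)-u(p)\|}{\|q-p\|}.
\]

\begin{theorem}[\bf calmness of governed mappings]\label{abs}
Let $u$ be $K$-governed by $\Theta$. Then:

{\bf(i)} $u\in W^{1,2}(Q;X)$, $u$ is differentiable a.e., and for all $s>0$
\[
\int_Q\|\nabla u\|^2dp\le2mKa^{m-1},\qquad\mes\{\ell_u>s\}\le c_mKa^{m-1}s^{-2}.
\]

{\bf(ii)} For each $s>0$ and $E_s:=\{\hat\ell_\Theta\le s\}$ we have
\[
\int_{E_s}\exp\Big(\frac{\ell_u(p)}{4ms}\Big)dp\le c_ma^m.
\]

{\bf(iii)} If $\B_\delta(p)\subset Q$ and $0<\|d\|\le\delta$, then
\[
\|u(p+d)-u(p)\|\le\|d\|\Big(\sqrt{8K/\delta}+\hat\ell_\Theta(p)\log_2\frac{\delta}{\|d\|}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{seg}, $u$ is absolutely continuous on every segment $I$ that crosses $Q$ parallel to a coordinate vector $e_i$, and $\int_I\|\partial_iu\|^2\le2K$. This gives the Sobolev estimate in (i). Applying Lemma~\ref{max} to $\Theta_u$ yields $\ell_u\le\hat\ell_{\Theta_u}$, and hence the second estimate. In particular, $\ell_u$ is finite a.e. By Stepanov's theorem \cite[3.1.9]{Fe}, a mapping is differentiable at almost every point at which it is calm. This proves (i).

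To verify (ii), consider first a segment $I$ as above that meets $E_s$. Put $v:=\partial_iu$ and denote by $v_J$ its mean over a subinterval $J$. Then $\|v_I\|\le\sqrt{2K/a}\le s$. If $J$ meets $E_s$, then \eqref{var} and \eqref{loc} with $\rho=|J|$ give
\begin{equation}\label{bmo}
\int_J\|v-v_J\|^2\le s^2|J|,\quad\mbox{and so}\quad\|v_{J'}-v_J\|\le s\sqrt{|J|/|J'|}\ \mbox{ for }J'\subset J.
\end{equation}

We select generations of dyadic subintervals of $I$, starting with $I$ as generation $0$. The successors of a selected interval $J$ are the maximal dyadic intervals $J'\subset J$ that meet $E_s$ and satisfy $\|v_{J'}-v_J\|>2s$. By Jensen's inequality and \eqref{bmo}, their total length is at most $|J|/4$. The dyadic parent of a successor meets $E_s$, and its mean is within $2s$ of $v_J$ by maximality. Hence \eqref{bmo} gives $\|v_{J'}-v_J\|\le4s$.

Thus generation $k$ has total length at most $4^{-k}a$. Let $p\in E_s\cap I$ lie outside this generation and not be a dyadic endpoint. Then $\|v_{J'}\|\le(4k+1)s$ for all dyadic intervals $J'\ni p$. Given any interval $J\ni p$, choose a dyadic $J'\ni p$ with $|J|/2<|J'|\le|J|$. Applying \eqref{bmo} to the interval $J\cup J'$ gives $\|v_J-v_{J'}\|\le4s$, and so $\|v_J\|\le(4k+5)s$.

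By Fubini's theorem, all $p\in E_s$ outside a set of measure at most $m4^{-k}a^m$ therefore satisfy
\begin{equation}\label{axes}
\|u(p+\tau e_i)-u(p)\|\le(4k+5)s|\tau|\ \mbox{ whenever }p+\tau e_i\in Q,\ i=1,\dots,m.
\end{equation}
Take such a point $p$ and any $q=p+d\in Q$. Put $q_i:=p+\sum_{j\le i}d_je_j$ and $r_i:=p+d_ie_i$. The segments $[p,q_i]$ and $[q_{i-1},r_i]$ lie in $Q\cap\B_{\|d\|}(p)$ and have the same midpoint. By \eqref{mid} and \eqref{loc},
\[
\big\|u(q_i)-u(q_{i-1})-\big(u(r_i)-u(p)\big)\big\|\le2s\|d\|.
\]
Summing over $i$ and using \eqref{axes}, we obtain $\ell_u(p)\le m(4k+7)s$. We have proved that
\[
\mes\big\{p\in E_s\;\big|\;\ell_u(p)>m(4k+7)s\big\}\le m4^{-k}a^m\ \mbox{ for all }k\ge0,
\]
which implies (ii) because $e<4$.

For (iii), choose $j\ge0$ with $\delta/2<2^j\|d\|\le\delta$ and put $y_i:=2^{-i}\big(u(p+2^id)-u(p)\big)$. Estimates \eqref{mid} and \eqref{loc} give $\|y_{i+1}-y_i\|\le\hat\ell_\Theta(p)\|d\|$ for $i<j$. Also $\|y_j\|\le2^{-j}\sqrt{2K\delta}\le\|d\|\sqrt{8K/\delta}$. Adding these bounds completes the proof.
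\end{proof}

\section{Calmness and Differentiability of Trajectories}

We can now establish the main result. Denote by $\ell(t,p)$ the calmness constant of $x(t,\cdot)$ at $p$.

\begin{theorem}[\bf sensitivity of sweeping processes under Robinson stability]\label{main}
Under the standing assumptions the following assertions hold.

{\bf(i)} For every $t\in[0,T]$ the mapping $x(t,\cdot)$ belongs to $W^{1,2}(Q;X)$ and is differentiable a.e.\ on $Q$. With a constant $c$ independent of $t$,
\[
\int_Q\|\nabla_px(t,p)\|^2dp\le c,\qquad\mes\big\{p\in Q\;\big|\;\ell(t,p)>s\big\}\le\frac c{s^2}\ \mbox{ for all }s>0.
\]

{\bf(ii)} Let $\mu$ be a finite Borel measure on $[0,T]$. For a.e.\ $p\in Q$ there is $\ve>0$ such that
\[
\int_{[0,T]}e^{\ve\ell(t,p)}\,d\mu(t)<\infty.
\]
Moreover, for a.e.\ $p\in Q$ the mapping $q\mapsto x(\cdot,q)\in L^r(\mu;X)$ is Fr\'echet differentiable at $p$ for every $r\in[1,\infty)$, with derivative $\nabla_px(\cdot,p)$.

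{\bf(iii)} For a.e.\ $p\in Q$ we have
\[
\max_{t\in[0,T]}\|x(t,q)-x(t,p)\|=O\Big(\|q-p\|\log\frac1{\|q-p\|}\Big)\ \mbox{ as }q\to p.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{key}(ii) we may apply Theorem~\ref{abs} to all the mappings $e^{-\gamma t}x(t,\cdot)$ with the same $K$ and $\Theta$. This gives (i). It also gives (iii) at every interior point of $Q$ where $\hat\ell_\Theta$ is finite.

To prove (ii), note that $\ell$ is lower semicontinuous in $(t,p)$ and that the sets $E_s$ do not depend on $t$. Put $\ve_s:=e^{-\gamma T}/(4ms)$. Integrating the estimate of Theorem~\ref{abs}(ii) with respect to $\mu$ yields
\[
\int_{E_s}\int_{[0,T]}e^{\ve_s\ell(t,p)}\,d\mu(t)\,dp<\infty.
\]
The sets $E_s$, $s=1,2,\dots$, cover almost all of $Q$, and the first claim follows.

Since $x$ is continuous, the set of pairs $(t,p)$ at which $x(t,\cdot)$ is differentiable is Borel. By (i) and Fubini's theorem, for a.e.\ $p$ the derivative $\nabla_px(t,p)$ exists for $\mu$-a.e.\ $t$. For such $t$ the quotient
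\[
\frac{\|x(t,q)-x(t,p)-\nabla_px(t,p)(q-p)\|}{\|q-p\|}
\]
tends to zero as $q\to p$ and is bounded by $2\ell(t,p)$. By the first claim this bound belongs to every $L^r(\mu)$ with $r<\infty$. The dominated convergence theorem finishes the proof.
\end{proof}

Taking for $\mu$ the Lebesgue measure plus a unit mass at $T$ covers integral and terminal costs together. By Proposition~\ref{wp}, the parameters $\bar p$ satisfying the standing assumptions form an open set. A countable covering extends the almost everywhere conclusions to this whole set.

The method also applies to motions of unbounded variation. Given a convex body $D\subset X$ and a continuous path $w$ with $w(0)\in D$, the {\em Skorokhod problem} asks for a continuous path $y=w-\eta$ in $D$, where $\eta(0)=0$, $\eta$ has bounded variation, and $d\eta/d|\eta|\in N_D(y)$ holds $|d\eta|$-a.e. Tanaka \cite{Ta} proved that the solution exists and is unique. His Lemma~2.2 shows that any two solutions, including those with step inputs, satisfy
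\begin{equation}\label{tan}
\|y-\tilde y\|_\infty^2\le\|w-\tilde w\|_\infty^2+4\|w-\tilde w\|_\infty\big(\operatorname{var}\eta+\operatorname{var}\tilde\eta\big).
\end{equation}

\begin{theorem}[\bf sensitivity of reflected continuous paths]\label{sko}
Let $G\subset P\times X$ be compact and convex, let $Q$ be a closed cube with $Q\times\{0\}\subset\operatorname{int}G$, and put $D(p):=\{x\mid(p,x)\in G\}$. Let $w(t,p):=w_0(t)+W(t)p$ with continuous $w_0$ and $W$, and suppose that $w(0,p)\in D(p)$ on $Q$. Then all the assertions of Theorem~{\rm\ref{main}} hold for the solution $y(\cdot,p)$ of the Skorokhod problem for $w(\cdot,p)$ in $D(p)$.
\end{theorem}

\begin{proof}
Put $w_k:=w(t_k,p)$, $y_0:=w(0,p)$, and $y_k:=\proj_{D(p)}(y_{k-1}+w_k-w_{k-1})$. These points solve the Skorokhod problem for the step approximation of $w$. Let $u_k:=y_k-w_k$, so that $x_k^*:=u_{k-1}-u_k\in N_{D(p)}(y_k)$. Since $\{p\}\times X$ meets the interior of $G$, there is $p_k^*$ with $z_k^*:=(p_k^*,x_k^*)\in N_G(p,y_k)$.

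Choose $\ve>0$ with $\B_\ve(p,0)\subset G$ for all $p\in Q$. Then $\la x_k^*,y_k\ra\ge\ve\|z_k^*\|$. On a block of indices $k>i$ where $\|w_k-w_i\|\le\ve/2$, we get
\[
\|u_{k-1}+w_i\|^2-\|u_k+w_i\|^2\ge2\la x_k^*,y_k-(w_k-w_i)\ra\ge\ve\|z_k^*\|.
\]
The sum of $\|z_k^*\|$ over the block is thus at most $\|y_i\|^2/\ve$. By uniform continuity of $w$, the number of blocks needed is bounded independently of $p$ and of small $h$. Hence $\sum_k\|z_k^*\|\le c$, and \eqref{tan} shows that the discrete solutions converge uniformly to $y(\cdot,p)$.

In the notation of the proof of Theorem~\ref{key}, monotonicity of $N_G$ and $\Delta y_k=\Delta u_k+W(t_k)d$ give
\[
\|\Delta u_k\|^2-\|\Delta u_{k-1}\|^2\le-2\la\Delta x_k^*,\Delta u_k\ra\le2\big\la\Delta p_k^*+W(t_k)^*\Delta x_k^*,\,d\big\ra.
\]
So \eqref{Dk} holds for $u_k$, with $\beta_k=1$ and the uniformly bounded mappings $\Theta_k^h:=2\sum_{j\le k}(p_j^*+W(t_j)^*x_j^*)$. Passing to the limit as before, we see that all the mappings $y(t,\cdot)-w(t,\cdot)$ are governed by one mapping. The proof of Theorem~\ref{main} applies to them, and adding the affine mappings $w(t,\cdot)$ preserves its conclusions.
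\end{proof}

Theorem~\ref{sko} applies to every sample path of a normally reflected Brownian motion. The parameters may enter the initial point, the drift, the dispersion matrix, and the shape of the domain. The pathwise theory of \cite{LR,LR2} treats each given parameter and allows oblique reflection, but it is confined to a class of polyhedra. Here the domain is any convex body, and a null set of parameters is excluded.

\section{Computing Sensitivities via Graphical Derivatives}

We return to \eqref{sp}. The first observation links Theorem~\ref{main} with the subspace \eqref{char}.

\begin{proposition}[\bf fullness of the characteristic subspace]\label{full}
Let $y(\cdot)$ be a selection of $\Gamma(t,\cdot)$ near $p$ that is differentiable at $p$, with $(t,p,y(p))\in\T$. Then $\Pp=P$ at this point, and each $x^*\in N_{\Gamma(t,p)}(y(p))$ has exactly one lift. In particular, this holds for a.e.\ $p\in Q$ at $x(t,p)$, for any given $t$, and at all the iterates $x_k(p)$.
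\end{proposition}

\begin{proof}
For $q\in P$ the curve $s\mapsto g(t,p+sq,y(p+sq))$ lies in $C$ for small $s$ of both signs. Its derivative $\nabla_pg\,q+\nabla_xg\,\nabla y(p)q$ at $s=0$ therefore belongs to $\lin T_C$, and so $q\in\Pp$. Applying \eqref{proxG} to $z'=(p+sq,y(p+sq))$ shows that every lift equals $-\nabla y(p)^*x^*$. The last claim follows from Theorems~\ref{key} and~\ref{abs}(i).
\end{proof}

Assume for the next theorem that $g(t,\cdot)$ is $C^2$-smooth, $f(t,\cdot)$ is $C^1$-smooth, and $C$ is $C^2$-cone reducible. The latter means that near each $\zeta\in C$ the set $C$ is the preimage of a closed convex cone under a $C^2$ mapping $\Xi$ with $\Xi(\zeta)=0$ and $\nabla\Xi(\zeta)$ surjective.

Put $\Psi_t(p,x):=N_{\Gamma(t,p)}(x)$. Its graphical derivative $D\Psi_t(z,x^*)$ is the mapping whose graph is the tangent cone to the graph of $\Psi_t$ at $(z,x^*)$. Let $z$ be a point as in Proposition~\ref{full}, let $\zeta:=g(t,z)$, and let $z^*:=(p^*,x^*)$ with the unique lift $p^*$. Define
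\begin{gather*}
\Lambda:=\{\lambda\in N_C(\zeta)\mid\nabla_xg^*\lambda=x^*\},\qquad\mathcal K:=T_{G_t}(z)\cap\{z^*\}^\perp,\\
H_\lambda:=\nabla^2\la\lambda,g\ra+\nabla g^*\,\nabla^2\big\la(\nabla\Xi(\zeta)^*)^{-1}\lambda,\Xi\big\ra(\zeta)\,\nabla g,
\end{gather*}
where the derivatives of $g$ are taken at $(t,z)$. Since $\Pp=P$, Theorem~5.3 of \cite{GM} applies and gives
\begin{equation}\label{gm}
D\Psi_t(z,x^*)(v)=\pi_X\Big(\big\{H_\lambda v\;\big|\;\lambda\in\operatorname*{argmax}_{\lambda'\in\Lambda}\la H_{\lambda'}v,v\ra\big\}+N_{\mathcal K}(v)\Big),
\end{equation}
where $\pi_X$ is the projection of $P\times X$ onto $X$.

\begin{theorem}[\bf derivatives of the catching-up scheme]\label{rec}
Let $h\le h_0$. For a.e.\ $p\in Q$ all the iterates are differentiable at $p$, and \eqref{gm} holds at each of them. For every $q\in P$ and $k\ge1$, the vector $\xi_k:=\nabla x_k(p)q$ is the unique solution $\xi$ of
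\begin{equation}\label{lin}
0\in\frac{\xi-\xi_{k-1}}h+\nabla f(t_{k-1},p,x_{k-1})(q,\xi_{k-1})+D\Psi_{t_k}(p,x_k,x_k^*)(q,\xi).
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Theorems~\ref{key}(i) and~\ref{abs}(i) and Proposition~\ref{full}. At such a parameter $x_k^*(\cdot)$ is differentiable by \eqref{cu}. Differentiating the curve $s\mapsto(p+sq,x_k(p+sq),x_k^*(p+sq))$, which lies in the graph of $\Psi_{t_k}$, shows that $\xi_k$ solves \eqref{lin}.

Let $\xi$ be another solution. Then there are $s_j\downarrow0$ and sequences
\[
q_j\to q,\qquad\xi^j\to\xi,\qquad\eta^j\to\nabla x_k^*(p)q-(\xi-\xi_k)/h
\]
with $x_k^*+s_j\eta^j\in N_{\Gamma(t_k,p+s_jq_j)}(x_k+s_j\xi^j)$. Compare this normal with $x_k^*(p+s_jq_j)$, which is normal to the same set at $x_k(p+s_jq_j)$. Adding two copies of \eqref{prox}, dividing by $s_j^2$, and passing to the limit gives
\[
h^{-1}\|\xi-\xi_k\|^2\le2\kappa LM\|\xi-\xi_k\|^2.
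\]
Since $2\kappa LMh_0<1$, we conclude that $\xi=\xi_k$.
\end{proof}

The next result recovers the sensitivities of \eqref{sp} from the discrete ones. It needs only the standing assumptions.

\begin{theorem}[\bf convergence of discrete sensitivities]\label{conv}
The following assertions hold as $h\downarrow0$.

{\bf(i)} For every $t$ we have $\int_Q\|\nabla_px^h(t,p)\|^2dp\le c$ and $\nabla_px^h(t,\cdot)\to\nabla_px(t,\cdot)$ weakly in $L^2(Q)$.

{\bf(ii)} If $x(t,\cdot)$ is differentiable at $p\in\operatorname{int}Q$, $\delta_h\to0$, and $\sqrt h/\delta_h\to0$, then the mean value of $\nabla_px^h(t,\cdot)$ over $p+[-\delta_h,\delta_h]^m$ converges to $\nabla_px(t,p)$.

{\bf(iii)} Let $\varphi\in C^1(X)$, $J:=\varphi(x(T,\cdot))$, and $J_h:=\varphi(x^h(T,\cdot))$. Let $\omega$ be a random vector with a bounded density such that $\theta+\omega\in Q$ a.s.\ for all $\theta$ in an open set. Then $\theta\mapsto\mathbb EJ(\theta+\omega)$ is $C^1$-smooth on this set, and
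\[
\nabla\,\mathbb EJ(\theta+\omega)=\mathbb E\nabla J(\theta+\omega)=\lim_{h\downarrow0}\mathbb E\nabla J_h(\theta+\omega),\qquad\sup_{h\le h_0}\mathbb E\|\nabla J_h(\theta+\omega)\|^2<\infty.
\]
\end{theorem}

\begin{proof}
The mapping $x^h(t,\cdot)$ is a convex combination of two iterates. It is therefore bounded in $W^{1,2}$ by Theorems~\ref{key}(i) and~\ref{abs}(i). Together with \eqref{err} this gives (i).

The mean of $\partial_ix^h(t,\cdot)$ over the cube in (ii) is an average of difference quotients between two opposite faces. Replacing $x^h$ by $x$ changes them by $O(\sqrt h/\delta_h)$. The resulting quotients converge uniformly to $\partial_ix(t,p)$, which proves (ii).

In (iii), the functions $J_h$ are bounded in $W^{1,2}$ and converge uniformly to $J$, so their gradients converge weakly in $L^2$. The expectation is a convolution with a bounded, compactly supported density. Such a convolution of a $W^{1,2}$ function is $C^1$-smooth and commutes with the gradient. All the claims follow.
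\end{proof}

Thus differentiating the simulation at a random parameter gives an asymptotically unbiased gradient estimator whose variance stays bounded as $h\downarrow0$.

\section{Sharpness of the Results}

In each example below there are two inequality constraints, both affine in the state, and $C=\R^2_+$. Increasing the last state coordinate by the largest violation restores feasibility, so RS holds everywhere with $\kappa=1$.

\begin{example}[\bf the exponent $2$ is optimal]
Let $T=1$, $f=(0,1)$, $x_0(p)=(0,|p_1|)$, and
\[
\Gamma(p):=\big\{x\in\R^2\;\big|\;x_2\ge|\alpha x_1-p_1|\big\},\qquad\alpha=\alpha(p_2):=e^{-1/p_2^2},\quad\alpha(0):=0.
\]
For $p_2\ne0$ the state slides along a face with horizontal speed $\alpha/(1+\alpha^2)\ge\alpha/2$ and stops at the vertex $(p_1/\alpha,0)$. Hence $x_1(1,p)=p_1/\alpha$ whenever $|p_1|\le\alpha^2/2$. For any cube $Q$ centered at the origin, small $\delta>0$, and $r>2$, we obtain
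\[
\int_Q\|\nabla_px(1,p)\|^r\,dp\ge\int_0^\delta\alpha(p_2)^{2-r}\,dp_2=\infty.
\]
So neither exponent in Theorem~\ref{main}(i) can be increased, even for $C^\infty$ constraints. The pairs $p_1=0$ and $p_1=\alpha^2/2$ show that Moreau's exponent $1/2$ is also exact.
\end{example}

\begin{example}[\bf discrete sensitivities converge only weakly]
Let $T=2$, $f=(-1,3)$, $x_0(p)=(p,-p)$ for $p\in[-2,-1]$, and $\Gamma:=\{x\in\R^2\mid x_2\ge0,\ x_1+x_2\ge0\}$. The state moves with velocity $(2,-2)$ until it reaches the origin, and with velocity $(1,0)$ afterwards. Thus $\partial_px_1(2,p)=1/2$.

The iterates stay on the boundary of $\Gamma$, and one step changes their first coordinate by the rule
\[
s\mapsto s+2h\ \mbox{ if }s\le-2h,\qquad s\mapsto0\ \mbox{ if }-2h\le s\le-h,\qquad s\mapsto s+h\ \mbox{ if }s\ge-h.
\]
Hence $\partial_px_1^h(2,p)\in\{0,1\}$ a.e. The discrete derivative is wrong by $1/2$ at almost every parameter for every $h$, and the averaging in Theorem~\ref{conv} cannot be omitted. A related effect for discontinuous differential equations was found by Stewart and Anitescu \cite{SA}.
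\end{example}

The last two examples share one construction. Let $p\in\R$, $x=(y,\eta)\in\R^2\times\R$, $f=(0,0,1)$, $x_0=0$, and
\begin{equation}\label{groove}
\Gamma(t,p):=\big\{(y,\eta)\;\big|\;\eta\ge|\la\alpha(t),y\ra-b(t,p)|\big\}.
\end{equation}
At a point with $\eta=0$ the normal cone contains $(s\alpha(t),-1)$ for all $|s|\le1$. Therefore $x=(w,0)$ solves \eqref{sp} whenever $w$ is Lipschitzian in $t$, $w(0,\cdot)=0$, and
\begin{equation}\label{track}
b(t,p)=\la\alpha(t),w(t,p)\ra,\qquad\partial_tw(t,p)\in[-1,1]\,\alpha(t).
\end{equation}

We prescribe $w$ and $\alpha$, and define $b$ by \eqref{track}. Fix a smooth function $\chi\colon[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On a time interval of length $\tau\le1$ put $\chi_\tau(t):=\chi(t/\tau)$. We use two kinds of moves, in which $W$ and $V$ are smooth functions of $p$ and the norms of $(\alpha,b)$ are taken in $(t,p)$.

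{\em Adding} $V(p)=\sigma\omega^{-1}\sin(\omega p+\phi)$, where $\omega\ge1$, takes $We_1$ to $(W+V)e_1$ by means of
\[
w:=(W+\chi_\tau V)e_1,\qquad\alpha:=\sigma\omega^{-1}\dot\chi_\tau e_1.
\]
Direct differentiation gives
\begin{equation}\label{add}
\|(\alpha,b)\|_{C^2}\le c\,\sigma^2\tau^{-1}+c\,\tau^{-3}\sigma\omega^{-1}\big(1+\sigma+\|W\|_{C^2}\big),
\end{equation}
and the second term alone bounds the $C^1$-norm.

{\em Turning} $V$ takes $(W+V)e_1$ to $(W-V)e_1$ by means of
\[
w:=We_1+V\,(\cos\pi\chi_\tau,\sin\pi\chi_\tau),\qquad\alpha:=\pi\|V\|_\infty\dot\chi_\tau\,(-\sin\pi\chi_\tau,\cos\pi\chi_\tau).
\]
Here $b=\la\alpha,e_1\ra W$, so no derivative of $V$ enters the estimate
\begin{equation}\label{turn}
\|(\alpha,b)\|_{C^2}\le c\,\tau^{-3}\|V\|_\infty\big(1+\|W\|_{C^2}\big).
\end{equation}
Both moves and their time reversals satisfy \eqref{track}. Since $\alpha$ vanishes near the ends of each move, moves can be joined smoothly.

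\begin{example}[\bf calmness in the uniform norm may fail everywhere]\label{nowhere}
The process consists of stages $j=1,2,\dots$, each starting and ending at $w=0$. In stage $j$ put $N:=j^5$ and $\sigma:=j^{-4}$, and take frequencies with $\omega_1\ge1$ and $\omega_{i+1}\ge2\omega_i$. First for $\phi=0$ and then for $\phi=\pi/2$, let $V_i:=\sigma\omega_i^{-1}\sin(\omega_ip+\phi)$ and do the following.
\begin{enumerate}
\item Add $V_1,\dots,V_N$ in this order, each in time $j^{-7}$.
\item Pass through all the sums $\sum_i\pm V_i$ by turning tails $V=\sum_{i\ge k}\pm V_i$, each in time $j^{-2}2^{-N}$. A single sign is changed by at most two turns, so $2^{N+1}$ turns suffice.
\item Run these moves backward to return to $w=0$.
\end{enumerate}
Stage $j$ lasts at most $12j^{-2}$, and hence the total time $T$ is finite.

When $V_k$ is added or the tail starting at $k$ is turned, $\|W\|_{C^2}$ is bounded in terms of $\omega_1,\dots,\omega_{k-1}$, while $\|V\|_\infty\le2\sigma/\omega_k$. We can thus choose the frequencies successively so that \eqref{turn} and the second term in \eqref{add} are at most $1/j$. The first term in \eqref{add} equals $c/j$. It follows that $(\alpha,b)$, extended by zero at $t=T$, is $C^2$-smooth, and the standing assumptions hold at every $\bar p$.

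Fix any $p$. Since $|\cos|+|\sin|\ge1$, one of the two phases satisfies $\sum_i|\cos(\omega_ip+\phi)|\ge N/2$. At the time when the signs match those of these cosines, $\|\partial_px(t,p)\|\ge N\sigma/2=j/2$. As $j$ is arbitrary, the mapping $p\mapsto x(\cdot,p)\in C([0,T];\R^3)$ is calm at no point.

Thus Theorem~\ref{main}(ii) fails for $r=\infty$, and some unbounded factor is necessary in Theorem~\ref{main}(iii). This differs from the stationary case, where polyhedrality and a second-order condition ensure isolated calmness under RS \cite[Theorem~6.2]{GM}.
\end{example}

\begin{example}[\bf Lipschitz continuity of $\nabla g$ is needed]
In \eqref{groove} use only adding moves, with $V_j:=10^j\omega_j^{-1}\sin\omega_jp$, durations $2^{-j}$, and $\omega_{j+1}\ge100\omega_j$. By \eqref{add}, as $\omega_j\to\infty$ the $C^1$-norm of $(\alpha,b)$ on move $j$ tends to zero and its $C^2$-norm stays bounded. By interpolation we can make its $C^{1,1-1/j}$-norm at most $2^{-j}$. Then $g$ is locally of class $C^{1,\theta}$ for every $\theta<1$, and the terminal state is $(\sum_jV_j(p),0,0)$.

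Given $p$ and $j$, choose $q$ with $|q-p|\le\pi/\omega_j$ and $|\sin\omega_jq-\sin\omega_jp|\ge1$. Estimating the earlier terms by their slopes and the later ones by their amplitudes gives
\[
\|x(1,q)-x(1,p)\|\ge\frac{10^j}{\omega_j}\Big(1-\frac\pi9-\frac29\Big)\ge10^{j-1}|q-p|.
\]
So the terminal state is nowhere calm, although the moving sets are convex and RS holds everywhere.
\end{example}

\section{Concluding Remarks}

Robinson stability and a Lipschitzian constraint gradient suffice for a first-order sensitivity theory of sweeping processes at almost every parameter. Along the catching-up scheme the condition $\Pp=P$ then holds almost everywhere, so the graphical derivative formula of \cite{GM} computes the discrete sensitivities with no assumption of polyhedrality, nondegeneracy, or strict complementarity.

Two questions remain open. We do not know the exact growth of the factor in Theorem~\ref{main}(iii); it is at most logarithmic, and Example~\ref{nowhere} shows that it is unbounded. Also, Theorem~\ref{conv} identifies $\nabla_px(\cdot,p)$ as a limit of averaged solutions of \eqref{lin}. It would be useful to know when this derivative is the unique solution of a linearized system in continuous time.

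\end{document}
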